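# Graph-based Discriminators: Arity Cannot Replace Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph-based discriminator compares two distributions by applying Boolean tests to $k$-tuples of independent examples. It has two resources: the arity $k$, and the graph VC dimension $\rho$ of its class of tests. Livni and Mansour showed that no finite dimension compensates for the loss of one unit of arity. We ask whether arity can compensate for a loss of dimension.

We show that in general it cannot, and that every pair $(k,\rho)$ with $k\ge2$ and $\rho\ge1$ brings new distinguishing power. We construct a $k$-ary class of dimension $\rho$ with the following property. Against any finite collection of competing classes, each having either smaller arity and any finite dimension, or smaller dimension and any arity, there are two distributions on which our class has advantage $1-\epsilon$ and every competitor has advantage below $\epsilon$.

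The usual discriminators behave in the opposite way. Every semialgebraic class, including any fixed ReLU architecture, can be replaced by a class of higher arity and graph VC dimension at most $3$.

## 1 Introduction

A discriminator is given samples from two distributions and looks for a test that they pass with noticeably different probabilities. In the model of Livni and Mansour [15], a test reads $k$ independent examples at once, so it is a $k$-hypergraph on the domain. A class $\mathcal G$ of such tests defines the distance
$$\mathrm{IPM}_{\mathcal G}(p_1,p_2)=\sup_{g\in\mathcal G}\Big|\mathop{\mathbb E}_{\mathbf v\sim p_1^k}g(\mathbf v)-\mathop{\mathbb E}_{\mathbf v\sim p_2^k}g(\mathbf v)\Big|.$$
The capacity of $\mathcal G$ is its *graph VC dimension* $\rho$: the largest VC dimension obtained by fixing all arguments but one. A class has finite sample complexity exactly when $\rho$ is finite [15].

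The expressiveness theorem of [15] exhibits a $k$-hypergraph that detects, with advantage $1/4$, differences missed by any given $(k-1)$-ary class of finite capacity. The theorem says nothing about a competitor that is allowed to read *more* examples.

Such a competitor can save a great deal of capacity. The plane curves $y=\pi(x)$ with $\deg\pi<d$ form a class of VC dimension $d$. Now test whether $d$ examples are distinct and all lie on the curve. Two curves through the same $d-1$ points meet nowhere else, so these tests have graph VC dimension $1$. Yet, in the absence of heavy atoms, they measure the $d$-th power of the mass of each curve. This suggests two questions.

1. Can capacity always be exchanged for arity?
2. Can it be exchanged for the discriminators in common use?

The answer to the first question is negative, already for graphs and for a single unit of capacity. There is a class of graphs of dimension $\rho$ that no class of dimension $\rho-1$ can replace, however large its arity and however small the advantage we ask it to keep. For general $k$, one pair of distributions fools the competitors of smaller dimension and those of smaller arity simultaneously, while our advantage tends to $1$. No further competitors can be admitted in terms of these two parameters, since the class itself has arity $k$ and dimension $\rho$.

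In the construction, a vertex is a point together with its neighborhoods in a long list of graphs, and a test reads adjacency in one graph of the list. Both endpoints hold this bit, which keeps the dimension low. Ramsey theory forces the competitor's best tests to behave alike throughout the list. We then turn an empty graph into a complete multipartite one in a few steps, and show that a test which notices any step yields a shattered set of size $\rho$. Secret sharing hides the parts from competitors that read fewer than $k$ vertices.

The answer to the second question is positive. Every semialgebraic class can be replaced by one of graph VC dimension at most $3$, at a price in arity and advantage that does not depend on the distributions. So halfspaces, polynomial thresholds and ReLU networks cannot witness the separation beyond its first levels, whatever their VC dimension.

### 1.1 Related Work

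The closest results are Theorems 4 and 5 of [15], described above. Our argument against smaller arity uses their observation that a class of bounded capacity cannot recognize a random subset. We know of no earlier result that separates consecutive graph VC dimensions against competitors of unrestricted arity.

**Multi-ary tests.** Discriminators that read several examples were proposed for GANs in [14]. The $\mathrm{VCN}_k$ dimension of Coregliano and Malliaris [8] and the linear VC dimension of Holzman, Moran and Shlimovich [12] are versions of the graph VC dimension. They characterize learnability and uniform estimation for a given class. Bun, Desai and Ferreira Pinto [5] study testing with respect to a given unary class. Our question concerns all classes that could take the place of a given one.

**Ramsey arguments.** Making an arbitrary competitor homogeneous by Ramsey's theorem is an established method in private learning [2] and in oracle separations for communication complexity [9]. Our problem also resembles the disambiguation of partial concept classes [1], for which Bourneuf, Kiladjian and Thomassé [4] give Ramsey obstructions. A disambiguation must preserve labels on the same domain. Our competitor may pass to longer tuples and need only preserve some advantage.

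**Geometric sampling.** The positive result builds on random sampling in arrangements [7, 11] and on cells bounded by a floor and a roof, as in vertical decompositions [6]. The additional requirement here is that each example controls only one degree of freedom of the cell.

## 2 Problem Setup

### 2.1 Hypergraphs and graph VC dimension

Domains are countable. A *$k$-hypergraph* on $\mathcal V$ is a symmetric function $g:\mathcal V^k\to\{0,1\}$. A *$k$-distinguishing class* is a nonempty family of these, and $k$ is its *arity*. We identify Boolean functions with sets, and write $\mathbb E_p(g)$ for the expectation of $g$ under $p^k$.

For $\mathbf z\in\mathcal V^{k-1}$, the function $g(\mathbf z,\cdot)$ is a *slice* of $g$. Following [15], we set
$$\mathcal G_{\mathbf z}=\{g(\mathbf z,\cdot):g\in\mathcal G\},\qquad \mathrm{gVC}(\mathcal G)=\sup_{\mathbf z}\mathrm{VC}(\mathcal G_{\mathbf z}).$$

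### 2.2 Replacing a class

**Definition 1.** Let $\mathcal G,\mathcal H$ be distinguishing classes on $\mathcal V$, of possibly different arities. We say that $\mathcal H$ *replaces $\mathcal G$ at scale $\epsilon$* if there is $\delta>0$ such that, for all $p_1,p_2$,
$$\mathrm{IPM}_{\mathcal G}(p_1,p_2)>\epsilon\quad\Longrightarrow\quad\mathrm{IPM}_{\mathcal H}(p_1,p_2)\ge\delta .$$

In these terms, [15, Theorem 5] gives a single $k$-hypergraph that no $(k-1)$-ary class of finite graph VC dimension replaces at scale $1/4$.

## 3 Main Results

We state the separation first and the positive result second. They are proved in Appendices B and C.

### 3.1 Arity and capacity are independent resources

**Theorem 1 (Separation).** *Let $\mathcal V=\mathbb N$, $k\ge2$ and $\rho\ge1$. There is a $k$-distinguishing class $\mathcal G$ with $\mathrm{gVC}(\mathcal G)=\rho$ for which the following holds. Let $\mathcal H_1,\dots,\mathcal H_r$ be distinguishing classes, each of which has either*

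- *graph VC dimension less than $\rho$, and any arity; or*
- *arity less than $k$, and any finite graph VC dimension.*

*Then for every $\epsilon>0$ there are finitely supported distributions $p_1,p_2$ with*
$$\mathrm{IPM}_{\mathcal G}(p_1,p_2)>1-\epsilon\qquad\text{and}\qquad\max_{n\le r}\ \mathrm{IPM}_{\mathcal H_n}(p_1,p_2)<\epsilon .$$

This determines which exchanges between the two resources are possible in general.

**Corollary 2.** *Fix $k\ge2$, $\rho\ge1$, finite $k',\rho'$, and $\epsilon\in(0,1)$. Every class on $\mathbb N$ of arity at most $k$ and graph VC dimension at most $\rho$ can be replaced at scale $\epsilon$ by a class of arity at most $k'$ and graph VC dimension at most $\rho'$ if and only if $k'\ge k$ and $\rho'\ge\rho$.*

Necessity is Theorem 1. Sufficiency holds because a class replaces itself.

### 3.2 Semialgebraic classes need only constant capacity

Let $\mathcal V$ be a countable subset of a Euclidean space. A class $\{g_\theta\}$, indexed by a real vector $\theta$ of fixed length, is *semialgebraic* if $g_\theta(v_1,\dots,v_k)$ is a fixed Boolean function of the signs of finitely many fixed polynomials in $(\theta,v_1,\dots,v_k)$. The thresholded output of a ReLU network of fixed architecture has this form.

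**Theorem 3 (Collapse).** *For every semialgebraic distinguishing class $\mathcal G$ and every $\epsilon>0$, there is a distinguishing class $\mathcal H$ with $\mathrm{gVC}(\mathcal H)\le3$ that replaces $\mathcal G$ at scale $\epsilon$.*

The proof gives a very large arity and a very small $\delta$. The theorem concerns expressiveness and does not reduce sample complexity.

## 4 Discussion and open problems

The hierarchy of [15] thus extends to a two-parameter hierarchy that is strict in both directions. Three questions remain.

**Arity one.** Theorem 1 needs $k\ge2$, because it relies on two vertices holding the same bit. Is there a constant $c$ such that every ordinary VC class can be replaced, at each scale, by a class of graph VC dimension $c$? By Theorem 3, counterexamples cannot be semialgebraic.

**Finite domains.** Once $\epsilon$ and the number, arities and dimensions of the competitors are fixed, our proof uses a finite domain. Its size comes from the Graham–Rothschild theorem and is enormous. We do not know how small it can be.

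**The constant in Theorem 3.** If tests may depend on the order of their arguments, our proof gives finitely many classes of dimension $1$. The constant $3$ arises only from merging them into one symmetric class, and may not be optimal.

## A Preliminaries and Technical Background

### A.1 Combinatorics and convexity

A *line* over a finite alphabet $\Sigma$ is a word $L\in(\Sigma\cup\{*\})^M$ in which $*$ occurs. For $a\in\Sigma$, the word $L(a)$ is obtained by writing $a$ for every $*$.

**Fact A (Graham–Rothschild [10]).** For all $\Sigma,n,c$ there is $M$ with the following property. For every $c$-coloring of the lines of length $M$, there is a word of length $M$ over $\Sigma\cup\{*_1,\dots,*_n\}$, containing every $*_i$, such that all lines obtained from it by substituting an element of $\Sigma\cup\{*\}$ for each $*_i$ have the same color.

**Fact B (Kővári–Sós–Turán [13]).** Let $|B|=|B'|=b$. If $E\subseteq B\times B'$ contains no product $Y\times Y'$ with $|Y|=s$ and $|Y'|=t$, then $|E|=O_{s,t}(b^{2-1/s})$.

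**Fact C (Colorful Carathéodory [3]).** If $a\in\mathbb R^d$ lies in the convex hull of each of $Y_1,\dots,Y_{d+1}$, then $a\in\mathrm{conv}\{y_1,\dots,y_{d+1}\}$ for some choice of $y_i\in Y_i$.

### A.2 Statistical learning theory

Let $\mathcal D$ be a class of VC dimension at most $D$.

**Fact D.** For independent random points $x_1,\dots,x_m$,
$$\mathbb E\sup_{h\in\mathcal D}\Big|\frac1m\sum_{j}\big(h(x_j)-\mathbb E\,h(x_j)\big)\Big|\le\kappa(D,m):=2\sqrt{\frac{2\ln\big(2(m+1)^D\big)}{m}} .$$

This is symmetrization followed by the lemmas of Sauer and Massart [16]. The points need not be identically distributed, since symmetrization only swaps each point with an independent copy of itself.

**Fact E ($\epsilon$-nets [11]).** For every $\eta>0$ there is $R=R(D,\eta)$ such that, for any distribution $\mu$, with probability at least $1/2$ a sample of $R$ independent points meets every set in $\mathcal D$ of measure greater than $\eta$.

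## B Separation – Proofs

### B.1 The construction

Fix $k\ge2$ and $\rho\ge1$. We build a finite component for every prime $q>k$ and all $m,M\ge1$. When elements of $\mathbb F_q$ are compared, they are read as the integers $0,\dots,q-1$.

**Points and copies.** Let $\mathbb K=\mathbb F_q^{\,\mathbb F_q^*\times[m]}$. The set of *points* is
$$U=\mathbb F_q^*\times\mathbb K\times[m]\times\mathbb F_q ,$$
and the first coordinate of a point is its *type*. Each polynomial $f$ of degree less than $k$ with coefficients in $\mathbb K$ defines a *copy*
$$U^f=\{(t,f(t),j,c):\ t\in\mathbb F_q^*,\ j\in[m],\ c\in\mathbb F_q\}.$$
The copy is divided into *blocks* $U^f_0,\dots,U^f_{q-1}$, where $U^f_i$ is given by $c+f(0)_{t,j}=i$. This is Shamir's scheme [17], with the division into blocks as the secret.

Every block has $(q-1)m$ points. A uniform point of $U^f$ has a uniform type and a uniform block. By interpolation, any $k$ points of distinct types lie in exactly one copy.

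**Letters.** For $u\in U_i^f$, let $\mathcal N(f,u)$ consist of the sets
$$\Big(Z\cup\bigcup_{i'<b}U^f_{i'}\Big)\setminus U^f_i,\qquad 0\le b\le q,\quad Z\subseteq U^f,\quad |Z|<\rho .$$
A graph $\Gamma$ on $U^f$ is *admissible* if the neighborhood $N_\Gamma(u)$ of every $u$ belongs to $\mathcal N(f,u)$. The empty graph $\mathbf 0$ is admissible. So is the graph $\mathbf 1$ that joins all points of different blocks.

A *letter* is a pair $a=(f,\Gamma)$ with $\Gamma$ admissible on $U^f$, and $\Sigma$ is the set of letters. The *view* of $a$ from $u\in U$ is $a[u]=(f,N_\Gamma(u))$, where $N_\Gamma(u)=\emptyset$ if $u\notin U^f$. The letter *accepts* a $k$-tuple of points if they lie in $U^f$, have distinct types, and the two of smallest type are adjacent in $\Gamma$.

**Vertices and hypergraphs.** For a word $S\in\Sigma^M$ define the injective map
$$\iota_S(u)=\big(u,S_1[u],\dots,S_M[u]\big),\qquad u\in U,$$
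and apply it to tuples entrywise. The vertices of the component are all the values $\iota_S(u)$. Two words give the same vertex at $u$ whenever their views from $u$ agree.

For $\theta\in[M]$, the edges of $g_\theta$ are the tuples $\iota_S(\mathbf u)$ for which $S_\theta$ accepts $\mathbf u$. Acceptance is determined by the points and their views, so for all $S$ and $\mathbf u$,
$$g_\theta(\iota_S(\mathbf u))=1\iff S_\theta\text{ accepts }\mathbf u. \tag{1}$$

Let $\mathcal V\cong\mathbb N$ be the disjoint union of the components. Let $\mathcal G$ consist of the hypergraphs of all components, each extended by zero.

**Lemma 4.** $\mathrm{gVC}(\mathcal G)\le\rho$.

*Proof.* First, $\mathrm{VC}(\mathcal N(f,u))\le\rho$. Indeed, among $\rho+1$ points of $U^f$ outside the block of $u$, pick one whose block is lowest. A member of $\mathcal N(f,u)$ that omits it can contain the other $\rho$ points only through $Z$, which is too small.

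Now fix vertices $x_1,\dots,x_{k-1}$ and suppose that their slices shatter a nonempty set $Y$. Some hypergraph contains $(x_1,\dots,x_{k-1},x)$ for every $x\in Y$. So all these vertices lie in one component, and each of these tuples has distinct types and is of the form $\iota_S(\mathbf u)$.

Say $x_1=(u_1,(f_\theta,N_\theta)_{\theta\le M})$ has the smallest type among the fixed vertices. For $x\in Y$, let $f_x$ be the polynomial whose copy contains the $k$ underlying points. Let $u_x$ be the point of smallest type underlying $x_2,\dots,x_{k-1},x$. The two points of smallest type in the whole tuple are $u_1$ and $u_x$, so (1) gives
$$g_\theta(x_1,\dots,x_{k-1},x)=\mathbb 1[f_x=f_\theta]\cdot\mathbb 1[u_x\in N_\theta].$$
The all-ones pattern occurs, so $f_x$ is the same polynomial $f$ for all $x\in Y$. Every trace on $Y$, including the empty one, is therefore the preimage of a member of $\mathcal N(f,u_1)$ under $x\mapsto u_x$. Hence $|Y|\le\rho$. ∎

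### B.2 Proof of Theorem 1

We reduce arbitrary competitors to tests of a restricted form. An $\ell$-ary *local test for $f$* is a family $\Phi=(\Phi_\Gamma)$ of $\ell$-hypergraphs on $U$, indexed by the admissible graphs on $U^f$, such that for $\mathbf u\in(U^f)^\ell$ the value $\Phi_\Gamma(\mathbf u)$ depends on $\Gamma$ only through $N_\Gamma(u_1),\dots,N_\Gamma(u_\ell)$. With $\nu^f$ the uniform distribution on $U^f$, its *advantage* is
$$\mathrm{adv}(\Phi)=\big|\mathbb E_{\nu^f}(\Phi_{\mathbf 1})-\mathbb E_{\nu^f}(\Phi_{\mathbf 0})\big| .$$

The next two lemmas are proved in B.3 and B.4. In both, $o(1)$ is a quantity that depends only on $\ell,\rho,D,q,m$ and tends to $0$ as $m\to\infty$.

**Lemma 5 (Small dimension).** *If the hypergraphs of an $\ell$-ary local test $\Phi$ form a class of graph VC dimension less than $\rho$, then $\mathrm{adv}(\Phi)\le\ell^2/q+o(1)$.*

**Lemma 6 (Small arity).** *Let $\ell<k$, and let $\mathcal H$ be an $\ell$-distinguishing class on $U$ with $\mathrm{gVC}(\mathcal H)\le D$. For each $f$, let $\Phi^f$ be a local test for $f$ whose hypergraphs all belong to $\mathcal H$. Then, for uniformly random $f$, $\ \mathbb E_f\,\mathrm{adv}(\Phi^f)\le\ell^2/q+o(1)$.*

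**Parameters.** Let $\mathcal H_1,\dots,\mathcal H_r$ and $\epsilon$ be given. Let $\ell$ and $D$ bound their arities and graph VC dimensions. Choose a prime $q>k$ with $r\ell^2/q<\epsilon/2$ and $2k^2/q<\epsilon$. Then choose $m$ so that the $o(1)$ terms are below $\epsilon/(2r)$ for all arities up to $\ell$. This fixes $U$ and $\Sigma$.

**Coloring the lines.** Consider the component with parameters $q,m,M$. For a line $L$ and a polynomial $f$, let $p^{L,f}_1$ and $p^{L,f}_2$ be the images of $\nu^f$ under $\iota_{L((f,\mathbf 1))}$ and $\iota_{L((f,\mathbf 0))}$.

Let $\theta$ be a position at which $L$ has a $*$. By (1), $g_\theta$ has density $0$ under $p_2^{L,f}$. Under $p_1^{L,f}$ it contains every tuple with distinct types and distinct blocks. Hence
$$\mathrm{IPM}_{\mathcal G}(p_1^{L,f},p_2^{L,f})\ge1-2k^2/q>1-\epsilon. \tag{2}$$

For each $n\le r$, choose $h_{L,f,n}\in\mathcal H_n$ attaining $\mathrm{IPM}_{\mathcal H_n}(p_1^{L,f},p_2^{L,f})$. The supremum is attained because the supports are finite. Put
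$$\Phi^{L,f,n}_\Gamma=h_{L,f,n}\circ\iota_{L((f,\Gamma))}.$$
The vertex $\iota_{L((f,\Gamma))}(u)$ depends on $\Gamma$ only through $N_\Gamma(u)$. So $\Phi^{L,f,n}$ is a local test for $f$, and
$$\mathrm{adv}(\Phi^{L,f,n})=\mathrm{IPM}_{\mathcal H_n}(p_1^{L,f},p_2^{L,f}). \tag{3}$$

Color $L$ by the whole list $(\Phi^{L,f,n})_{f,n}$. Its entries are hypergraphs on $U$, so the number of colors is bounded independently of $M$. Take $M$ from Fact A, with one variable $*_a$ for each letter $a\in\Sigma$. We obtain a word $W$ all of whose lines have one color, say $(\Phi^{f,n})_{f,n}$.

**Placing all the tests in one class.** Let $S$ be obtained from $W$ by substituting $a$ for $*_a$, for every $a$. Define
$$\mathcal H_n^S=\{h\circ\iota_S:h\in\mathcal H_n\}.$$
This is a class on $U$ that does not depend on $f$, and $\mathrm{gVC}(\mathcal H_n^S)\le\mathrm{gVC}(\mathcal H_n)$.

For a letter $a=(f,\Gamma)$, let $L_a$ be obtained from $W$ by substituting $*$ for $*_a$, and $b$ for every other $*_b$. Then $L_a(a)=S$, and so
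$$\Phi^{f,n}_\Gamma=\Phi^{L_a,f,n}_\Gamma=h_{L_a,f,n}\circ\iota_S\in\mathcal H_n^S .$$

Thus Lemma 5 or Lemma 6 applies to each $n$, giving $\mathbb E_f\sum_{n\le r}\mathrm{adv}(\Phi^{f,n})<\epsilon$. Fix an $f$ for which the sum is below $\epsilon$, and any line $L$ obtained from $W$. By (2) and (3), the pair $p_1^{L,f},p_2^{L,f}$ is as required.

Finally, $\mathrm{gVC}(\mathcal G)=\rho$. Otherwise, by Lemma 4, $\mathcal G$ would itself be an allowed competitor, which is impossible for $\epsilon=1/2$. ∎

### B.3 Proof of Lemma 5

**Steps.** We pass from $\mathbf 0$ to $\mathbf 1$ in $\binom q2$ *steps*. Each step adds all edges between two blocks $B=U^f_i$ and $B'=U^f_{i'}$. The steps are ordered by the integer $i+i'$, with ties broken arbitrarily.

Fix a step, and let $\Gamma$ and $\Gamma^+$ be the graphs before and after it. In $\Gamma$, a point of $B$ is adjacent exactly to the blocks below $i'$ other than its own, and symmetrically for $B'$. Therefore:

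> $(\star)$ Adding edges between $B$ and $B'$ to $\Gamma$ gives an admissible graph, provided each point gains either fewer than $\rho$ neighbors or the whole opposite block.

For a set $Y$ of $\rho$ points in one block, let $\mathcal I(Y)$ consist of the proper subsets of $Y$ and the whole block. These $2^\rho$ sets shatter $Y$. We write $\Gamma+I\times I'$ for $\Gamma$ with all edges between $I$ and $I'$ added, and put $\Gamma_I=\Gamma+I\times B'$. All graphs used below are admissible by $(\star)$.

Call $\mathbf u\in(U^f)^\ell$ *sensitive* if its entries lie in distinct blocks and $\Phi_\Gamma(\mathbf u)\ne\Phi_{\Gamma^+}(\mathbf u)$. We show that an $o(1)$ fraction of the tuples are sensitive. The lemma follows by summing over the steps and adding the probability, at most $\ell^2/q$, that two entries share a block.

Fix the distinct blocks of the entries, and fix all entries outside $B\cup B'$. These entries have the same neighborhoods in all graphs below, so we omit them from the notation. If no entry remains, the tuple is not sensitive.

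**One entry remains.** Say it lies in $B$, and suppose that a set $Y$ of $\rho$ values is sensitive. In $\Gamma_I$, a point $u\in B$ has its $\Gamma^+$-neighborhood if $u\in I$, and its $\Gamma$-neighborhood otherwise. By locality, the functions $\Phi_{\Gamma_I}$ with $I\in\mathcal I(Y)$ shatter $Y$, a contradiction. So fewer than $\rho$ of the $(q-1)m$ values are sensitive.

**Two entries remain.** Let $E\subseteq B\times B'$ be the set of sensitive pairs. By Fact B, it suffices to rule out $Y\times Y'\subseteq E$ with $|Y|=\rho$ and $|Y'|=\rho^22^\rho$. Suppose such a product exists.

For $u\in Y$ and $I\in\mathcal I(Y)$, let $\Gamma^{u,I}$ be $\Gamma^+$ if $u\in I$, and $\Gamma$ otherwise. For each $v\in Y'$ there is a pair $(u,I)$ with
$$\Phi_{\Gamma_I}(u,v)\ne\Phi_{\Gamma^{u,I}}(u,v), \tag{4}$$
since otherwise the slices $\Phi_{\Gamma_I}(\cdot,v)$ would shatter $Y$. There are $\rho2^\rho$ pairs. So one pair $(u,I)$ satisfies (4) for all $v$ in a set $Y''\subseteq Y'$ of size $\rho$. For $I'\in\mathcal I(Y'')$ define
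$$\Delta_{I'}=\begin{cases}\Gamma+I\times I'&\text{if }u\notin I,\\ \Gamma_I+B\times I'&\text{if }u\in I.\end{cases}$$
The point $u$ has the same neighborhood in $\Delta_{I'}$, $\Gamma_I$ and $\Gamma^{u,I}$. The neighborhood of $v\in Y''$ in $\Delta_{I'}$ equals its neighborhood in the following graph:

| | $v\in I'$ | $v\notin I'$ |
|---|---|---|
| $u\notin I$ | $\Gamma_I$ | $\Gamma=\Gamma^{u,I}$ |
| $u\in I$ | $\Gamma^+=\Gamma^{u,I}$ | $\Gamma_I$ |

By locality, membership of $v$ in $I'$ selects which side of (4) equals $\Phi_{\Delta_{I'}}(u,v)$. Hence the slices $\Phi_{\Delta_{I'}}(u,\cdot)$ shatter $Y''$, again a contradiction. ∎

### B.4 Proof of Lemma 6

Let $\nu_t^f$ be uniform on the points of $U^f$ of type $t$, and let $\nu^f_{t,i}$ be uniform on those in block $i$. For a tuple $\mathbf t$ of $\ell$ distinct types, put $\nu^f_{\mathbf t}=\prod_e\nu^f_{t_e}$ and $\nu^f_{\mathbf t,i}=\prod_e\nu^f_{t_e,i}$. Define
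$$\eta_f=\max_{\mathbf t,i}\ \max_{h\in\mathcal H}\big|\nu^f_{\mathbf t,i}(h)-\nu^f_{\mathbf t}(h)\big| .$$

We first show that $\mathbb E_f\,\eta_f=o(1)$. Fix $\mathbf t$ and $i$, and condition on $f(t_1),\dots,f(t_\ell)$. This fixes each $\nu^f_{t_e}$. Since $\ell+1\le k$, the secret $f(0)$ is still uniform on $\mathbb K$. The measure $\nu^f_{t_e,i}$ is therefore the empirical measure of the $m$ independent points
$$\big(t_e,\ f(t_e),\ j,\ i-f(0)_{t_e,j}\big),\qquad j\in[m],$$
and its mean is $\nu^f_{t_e}$. These $\ell$ empirical measures are independent of one another.

Replace $\nu^f_{t_e,i}$ by $\nu^f_{t_e}$ one coordinate at a time. The $e$-th replacement changes the measure of any $h\in\mathcal H$ by at most
$$\mathop{\mathbb E}_{\mathbf z}\ \max_{h'\in\mathcal H_{\mathbf z}}\big|\nu^f_{t_e,i}(h')-\nu^f_{t_e}(h')\big| ,$$
where the other coordinates $\mathbf z$ are drawn from measures independent of $\nu^f_{t_e,i}$. By Fact D, this has expectation at most $\kappa(D,m)$. Summing over $e$, $\mathbf t$ and $i$ gives $\mathbb E_f\,\eta_f\le\ell q^{\ell+1}\kappa(D,m)=o(1)$.

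Now fix $f$, distinct types $\mathbf t$, and a step $\Gamma\to\Gamma^+$ from B.3. Since $q\ge3$, some block $i$ takes no part in the step. By locality, $\Phi^f_\Gamma$ and $\Phi^f_{\Gamma^+}$ agree on the support of $\nu^f_{\mathbf t,i}$. Both belong to $\mathcal H$, so
$$\big|\nu^f_{\mathbf t}(\Phi^f_\Gamma)-\nu^f_{\mathbf t}(\Phi^f_{\Gamma^+})\big|\le2\eta_f .$$
Sum over the steps and average over $\mathbf t$. Two types coincide with probability at most $\ell^2/q$, so $\mathrm{adv}(\Phi^f)\le\ell^2/q+q^2\eta_f$. Taking the expectation over $f$ proves the lemma. ∎

## C Collapse – Proofs

### C.1 Proof of Theorem 3

Let $\mathcal D$ be the class of all slices of members of $\mathcal G$. Changing one argument at a time gives $\mathrm{IPM}_{\mathcal G}\le k\cdot\mathrm{IPM}_{\mathcal D}$. The class $\mathcal D$ is semialgebraic, with the fixed arguments as additional parameters. So it suffices to replace $\mathcal D$ at an arbitrary scale $\epsilon$. All these distances are continuous in total variation, so we may assume that $p_1,p_2$ are finitely supported.

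We first allow asymmetric tests. A *chain class* is a family of functions $\mathcal V^n\to\{0,1\}$ such that, whenever any $n-1$ arguments are fixed, the resulting subsets of $\mathcal V$ form a chain under inclusion. The following lemma is proved in C.2.

**Lemma 7.** *For every $\epsilon>0$ there are $n$, $\delta_1>0$ and chain classes $\mathcal T_1,\dots,\mathcal T_w$ on $\mathcal V^n$ with the following property. For all finitely supported $p_1,p_2$ with $\mathrm{IPM}_{\mathcal D}(p_1,p_2)>\epsilon$, some $T\in\bigcup_j\mathcal T_j$ has $|\mathbb E_{p_1}(T)-\mathbb E_{p_2}(T)|\ge\delta_1$.*

Apply the lemma with $\epsilon/2$. Enlarge the list so that it is closed under permuting the arguments and $w\ge2$. Put $N=nw$, and order $\mathcal V$ by any enumeration. The $N$-ary class $\mathcal H$ has two kinds of hypergraphs.

- For each interval $I$, it contains $I^N$.
- For intervals $I_1<\dots<I_N$, an index $j\le w$ and $T\in\mathcal T_j$, it contains the hypergraph whose edges are the permutations of those $(v_1,\dots,v_N)\in I_1\times\dots\times I_N$ with $T(v_{(j-1)n+1},\dots,v_{jn})=1$.

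**Dimension.** Fix $N-1$ vertices. Slices of the first kind are intervals. A nonempty slice of the second kind requires the fixed vertices to be distinct. It then lies in one of the $N$ gaps they determine, say the $i$-th, and equals $I_i\cap K$ for some set $K$. Only one class $\mathcal T_j$ reads position $i$. So $K$ belongs to a chain that depends only on the fixed vertices and on $i$, where we include $\emptyset$ and $\mathcal V$ in the chain.

Suppose $x_1<x_2<x_3<x_4$ are shattered. Then both $\{x_1,x_2,x_4\}$ and $\{x_1,x_3,x_4\}$ are traces of slices of the second kind, in the same gap. Both intervals contain all four points. So the two sets $K$ are incomparable, a contradiction. Thus $\mathrm{gVC}(\mathcal H)\le3$.

**Advantage.** We choose $\gamma>0$ small in terms of $\epsilon,N,\delta_1$, and then $\delta>0$ small in terms of these and $\gamma$. Put $\beta=\delta^{1/N}\le\gamma^2$. Suppose that $|p_1(h)-p_2(h)|>\epsilon$ for some $h\in\mathcal D$, but $\mathrm{IPM}_{\mathcal H}(p_1,p_2)<\delta$. The hypergraphs $I^N$ give $|p_1(I)-p_2(I)|\le\beta$ for every interval $I$.

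Greedily cut $\mathcal V$ into at most $3/\gamma$ intervals, each of which is a singleton or has $p_1$-mass at most $\gamma$. Remove the pieces of $p_1$-mass above $\gamma$ or below $\gamma^2$. Of the rest, set aside the first $N$ and the last $N$ (all of them, if there are fewer than $2N$). Let $A$ be the union of the remaining pieces.

The heavy pieces are singletons, so they contribute at most $3\beta/\gamma\le3\gamma$ to $|p_1(h)-p_2(h)|$. The other pieces outside $A$ have total mass $O(N\gamma)$ under both distributions. Hence
$$|p_1(h\cap A)-p_2(h\cap A)|\ge\epsilon-O(N\gamma),\qquad|p_1(A)-p_2(A)|\le3\gamma .$$
For small $\gamma$, both distributions give $A$ mass at least $\epsilon/2$, and their conditionals on $A$ differ on $h$ by more than $\epsilon/2$. Lemma 7 yields $T$ with
$$|p_1^n(T\cap A^n)-p_2^n(T\cap A^n)|\ge(\epsilon/2)^n\delta_1-3n\gamma .$$

Tuples in $A^n$ with two entries in one piece have mass $O(n^2\gamma)$. So, for small $\gamma$, there is a product $\Pi$ of $n$ distinct pieces of $A$ with
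$$|p_1^n(T\cap\Pi)-p_2^n(T\cap\Pi)|\ge\delta_2:=\tfrac12(\epsilon/2)^n(\gamma/3)^n\delta_1 .$$
After permuting the arguments, we may assume that these pieces are increasing and that $T\in\mathcal T_j$.

Add $(j-1)n$ of the set-aside pieces on the left and $N-jn$ on the right. The product of their $p_1$-masses is at least $\gamma^{2N}$, and is within $N\beta$ of the product of their $p_2$-masses. The resulting hypergraph of the second kind therefore has advantage at least $\delta_2\gamma^{2N}-N\beta$. For small $\delta$ this exceeds $\delta$, a contradiction. ∎

### C.2 Proof of Lemma 7

Call a map $C$ from $X^n$ to subsets of $\mathbb R^d$ *nested* if $C(\mathbf z)$ and $C(\tilde{\mathbf z})$ are comparable under inclusion whenever $\mathbf z,\tilde{\mathbf z}$ differ in one entry.

Suppose each $x\in X$ carries a list $\Lambda_x$ of at most $s$ affine functions on $\mathbb R^d$. For $a\in\mathbb R^d$, define the convex set
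$$K_x(a)=\{b:\ \text{for all }\lambda\in\Lambda_x,\ \ \lambda(a)\ge0\Rightarrow\lambda(b)\ge0\ \text{ and }\ \lambda(a)\le0\Rightarrow\lambda(b)\le0\}.$$
The geometric core of the argument is the next lemma, proved in C.3.

**Lemma 8.** *For every such system on a countable set $X$ and every $\eta>0$, there are $n$, $\delta_0>0$ and finitely many nested maps on $X^n$ with the following property. For every distribution $\mu$ on $X$ and every $a\in[-1,1]^d$, one of the maps $C$ satisfies, with probability at least $\delta_0$ over $\mathbf z\sim\mu^n$,*
$$a\in C(\mathbf z)\qquad\text{and}\qquad\mu\{x:C(\mathbf z)\not\subseteq K_x(a)\}\le\eta .$$

**Linearization.** For fixed $v$, each polynomial $\pi(\theta,v)$ defining $\mathcal D$ is a linear form in the vector of monomials of $\theta$. Add one coordinate $\xi$, and let $\Lambda_v=(\lambda_{v,1},\dots,\lambda_{v,s})$ list all the forms $\pi\pm\xi$.

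Given $\theta$ and a finite $\mathcal V_0\subseteq\mathcal V$, take $\xi>0$ below every nonzero $|\pi(\theta,v)|$ with $v\in\mathcal V_0$. Then none of these forms vanishes for $v\in\mathcal V_0$, and their signs determine the sign of each $\pi$. Positive rescaling preserves signs. So there is a fixed $\Psi\subseteq\{\pm1\}^s$ such that, for every $h\in\mathcal D$ and finite $\mathcal V_0$, some $a\in[-1,1]^d$ satisfies, for all $v\in\mathcal V_0$,
$$\lambda_{v,i}(a)\ne0\ \text{ for all }i,\qquad h(v)=1\iff(\operatorname{sign}\lambda_{v,i}(a))_i\in\Psi. \tag{5}$$

**The tests.** Say that a set $Q\subseteq\mathbb R^d$ *certifies* $v$ if, for some $\sigma\in\Psi$, all the functions $\sigma_i\lambda_{v,i}$ are nonnegative on $Q$.

Apply Lemma 8 with $X=\mathcal V$ and $\eta=\epsilon/2$, and choose $m$ with $e^{-m\epsilon^2/8}\le\delta_0/4$. For each of the maps $C$ and each $\tau\in\{0,\dots,m\}$, form the class of tests
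$$T_a(\mathbf z,v_1,\dots,v_m)=\mathbb 1[a\in C(\mathbf z)]\cdot\mathbb 1[C(\mathbf z)\text{ certifies at least }\tau\text{ of the }v_j],\qquad a\in\mathbb R^d .$$
This is a chain class. The second factor does not depend on $a$, so two incomparable slices would give two incomparable values of $C$ at tuples that differ in one entry.

**The advantage.** By symmetry, assume $p_1(h)>p_2(h)+\epsilon$. Take $a$ from (5) for the union of the two supports, and take $C$ from Lemma 8 for $p_1$ and $a$. Let $\tau=\lceil m(p_2(h)+\epsilon/4)\rceil$.

If $a\in C(\mathbf z)$, then every certified vertex of the supports lies in $h$. Hoeffding's inequality gives $\mathbb E_{p_2}(T_a)\le\delta_0/4$.

Conversely, a vertex $v\in h$ of the supports is certified whenever $C(\mathbf z)\subseteq K_v(a)$. So, on the event of Lemma 8, the certified vertices have $p_1$-mass at least $p_2(h)+\epsilon/2$. Hoeffding's inequality now gives $\mathbb E_{p_1}(T_a)\ge3\delta_0/4$. We may take $\delta_1=\delta_0/2$. ∎

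### C.3 Proof of Lemma 8

We use induction on $d$, for all $X$, $s$ and $\eta$ at once. For $d=0$ take $C\equiv\mathbb R^0$. Let $d\ge1$, and write points as $b=(b',b_d)$ with $b'\in\mathbb R^{d-1}$.

**Good points.** Given $\mu$ and $a$, call $b$ *good* if $\mu\{x:b\notin K_x(a)\}\le\eta/(2d)$.

As $b$ varies, the sets $\{x:b\notin K_x(a)\}$ have VC dimension bounded in terms of $s$ and $d$. This is because $sm$ affine functions have only $O_d((sm)^d)$ sign patterns. By Fact E there is $R=R(s,d,\eta)$ such that, with probability at least $1/2$ over a *batch* $(x_1,\dots,x_R)\sim\mu^R$, every point of the polytope
$$[-1,1]^d\cap\bigcap_{i\le R}K_{x_i}(a)$$
is good.

This polytope contains $a$. Each of its vertices is the unique common zero of $d$ functions taken from the lists of the batch or the facets of the cube. So there is a finite set of *vertex maps* $X^R\to\mathbb R^d$, independent of $\mu$ and $a$, whose values include all the vertices. There is one map for each choice of $d$ indices, with value $0$ when the choice does not define a point.

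**A roof and a floor.** Draw $d+1$ batches, and suppose all their polytopes consist of good points. By Fact C, $a$ lies in the convex hull of good vertices $y_1,\dots,y_{d+1}$, one from each batch. Maximize $\sum_i\alpha_i(y_i)_d$ subject to
$$\alpha\ge0,\qquad\sum_i\alpha_i=1,\qquad\sum_i\alpha_iy_i'=a' .$$
The support of an optimal basic solution consists of at most $d$ points with affinely independent projections. Call them the *roof*. Let $\Delta^+$ be the simplex spanned by the projections, and let $\phi^+$ be the affine function on its affine hull that interpolates the last coordinates. Minimizing over another $d+1$ batches gives a *floor*, with simplex $\Delta^-$ and function $\phi^-$. Then
$$\text{all roof and floor points are good},\quad a'\in\operatorname{relint}\Delta^+\cap\operatorname{relint}\Delta^-,\quad\phi^-(a')\le a_d\le\phi^+(a'). \tag{6}$$

A *recipe* specifies which of the first $d+1$ batches supply the roof, which of the last $d+1$ supply the floor, and one vertex map for each batch used. There are finitely many recipes. Put $n_0=2(d+1)R$. Then there is $\alpha_0>0$, independent of $\mu$ and $a$, such that some recipe yields two simplices satisfying (6) with probability at least $\alpha_0$ over $\mathbf z\sim\mu^{n_0}$.

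**The maps.** Fix a recipe. Call $\mathbf z\in X^{n_0}$ *proper* if its roof and its floor each have affinely independent projections. For proper $\mathbf z$, let $\Lambda'_{\mathbf z}$ be a list of at most $4d$ affine functions on $\mathbb R^{d-1}$ that are all nonnegative exactly on $\Delta^+\cap\Delta^-$. For other $\mathbf z$, let the list be empty.

Apply the induction hypothesis to this system on $X^{n_0}$, with error $\alpha_0/2$. It gives finitely many nested maps $C'$ and a probability $\delta'>0$. Each $C'$ is still nested when its argument $\mathbf w$ is read as a tuple over $X$. Define
$$C(\mathbf z,\mathbf w)=\{b:\ b'\in C'(\mathbf w),\ \ \phi^-(b')\le b_d\le\phi^+(b')\}$$
provided that $\mathbf z$ is proper, $C'(\mathbf w)\subseteq\Delta^+\cap\Delta^-$, and $C'(\mathbf w)$ meets the relative interior of each simplex. Otherwise let $C(\mathbf z,\mathbf w)=\emptyset$. We take these maps over all recipes and all $C'$, padded with unused arguments to a common length.

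**The maps are nested.** Consider two arguments that differ in one entry and give nonempty sets. If the entry belongs to $\mathbf w$, the sets are comparable because $C'$ is nested.

Otherwise one batch changes, and so at most one point changes. Say it is a roof point $y$; the floor is symmetric. Let $\tilde\Delta^+$ and $\tilde\phi^+$ be the new simplex and function. Let $F$ be the affine hull, possibly empty, of the projections of the other roof points.

Pick $c\in C'(\mathbf w)\cap\operatorname{relint}\Delta^+$. Then $c\notin F$ and $c\in\tilde\Delta^+$, so both simplices have affine hull $\operatorname{aff}(F\cup\{c\})$. On this space, $\tilde\phi^+-\phi^+$ is affine and vanishes on $F$. It is therefore a multiple of the barycentric coordinate of $y'$ in $\Delta^+$, which is nonnegative on $C'(\mathbf w)$. So one roof lies weakly above the other throughout $C'(\mathbf w)$, and the two sets are comparable.

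**One of the maps succeeds.** Given $\mu$ and $a$, take a recipe that achieves (6) with probability at least $\alpha_0$. Take the map $C'$ that the induction hypothesis provides for $\mu^{n_0}$ and $a'$. With probability at least $\delta'\alpha_0/2$ over $(\mathbf z,\mathbf w)$, condition (6) holds and
$$a'\in C'(\mathbf w)\subseteq K_{\mathbf z}(a')\subseteq\Delta^+\cap\Delta^- .$$
In that case $a\in C(\mathbf z,\mathbf w)$. Moreover, every point of $C(\mathbf z,\mathbf w)$ lies on a segment from the convex hull of the floor to that of the roof. So $C(\mathbf z,\mathbf w)$ is contained in the convex hull of at most $2d$ good points. Since each $K_x(a)$ is convex, a union bound gives
$$\mu\{x:C(\mathbf z,\mathbf w)\not\subseteq K_x(a)\}\le\eta .$$
Taking $\delta_0$ to be the least value of $\delta'\alpha_0/2$ over the recipes completes the induction. ∎
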